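# Exact minimax constants for singular analytic models and quasi-likelihood analysis of stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The asymptotic minimax theorem gives the best attainable risk, constant included, for an identifiable model with nonsingular information. We show that an exact asymptotic formula exists without these two assumptions when the model is real analytic over a compact connected subanalytic parameter set. The quantity to be estimated must be identifiable and nonconstant, and both it and the distance measuring the error must be continuous and subanalytic. Given a polynomial type large deviation estimate and uniform finite-dimensional convergence of the likelihood ratios, the minimax risk for a power loss is asymptotic to a positive constant times a rational power of the rate. With several polynomially comparable rates, it is asymptotic to a monomial in each of finitely many regimes. The constant is a supremum of Bayes risks for the limit random field. We verify the conditions for independent observations, including Gaussian location mixtures, and for sampled elliptic diffusions with bounded coefficients. The diffusions are either ergodic, or observed on a fixed interval with known drift and a diffusion coefficient analytic in the state. For them, an estimator built from a Gaussian quasi-likelihood attains the constant.

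**Keywords** Asymptotic minimax theorem · Large deviation · Quasi-likelihood analysis · Singular model · Diffusion process

## 1 Introduction

The likelihood analysis of Ibragimov and Has'minskii turns a limit theorem for a random field into statements about risks. Combined with the lower bound of Hájek and Le Cam, it determines how well a parameter can be estimated. We begin with the simplest form of this result.

**Theorem 0** (Hájek 1972; Ibragimov and Has'minskii 1981) *Consider $n$ independent observations from a sufficiently regular model whose parameter ranges over a convex body $\Theta\subset\mathbb R^m$. Suppose that the model is identifiable and that the Fisher information $I(\theta)$ is continuous and nonsingular. Then, for $p>0$ and a standard normal vector $\xi$,*
$$n^{p/2}\inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta|\hat\theta-\theta|^p\to\max_{\theta\in\Theta}E|I(\theta)^{-1/2}\xi|^p .$$

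Since the loss is unbounded, the upper bound needs a large deviation estimate. Kutoyants (1984, 2004) carried the method over to stochastic processes. Yoshida (2011) derived an estimate of polynomial type from moment bounds and applied it to quasi-likelihoods with several rates of convergence, called grades. His stated purpose was to connect quasi-likelihood analysis with asymptotic decision theory. Uchida and Yoshida (2013) treated volatility on a fixed interval, where the information is random. These results assume identifiability and nondegenerate information.

Both assumptions fail for mixtures, latent variable models and neural networks, and for differential equations whose coefficients are built from them. At a fixed true value, limit theorems are available for such models (Watanabe 2009; Drton 2009; Yoshida and Yoshida 2022). Most results on the minimax risk give only its order. Donoho and Liu (1991) related the order to a modulus of continuity. For mixtures with $k$ components it is $n^{-1/(4k-2)}$ in the Wasserstein distance (Heinrich and Kahn 2018; Wu and Yang 2020; Doss et al. 2023). Rasooli and Narimani (2026) study the global risk when several sources of information are combined. The work closest to ours is Yang and Wu (2026). They obtain an exact global constant, under uniform efficiency and recovery conditions, for a class of models in which one coordinate loses identifiability in a prescribed way.

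In general the least favorable parameters move toward the singular set as $n$ grows, and different ways of approaching it give different limit experiments. It is therefore not clear that the normalized risk converges at all.

The aim of this article is to show that analyticity can take the place of both assumptions. Let the parameter set be compact, connected and subanalytic. Let $\mathcal R_n(p)$ be the minimax $p$th moment of the error in estimating a nonconstant identifiable quantity, where the quantity and the distance are continuous and subanalytic. For independent observations with positive densities that are analytic in a suitable norm, we prove that
$$\mathcal R_n(p)\sim c\,n^{-p\alpha},\qquad 0<c<\infty,\quad\alpha\in\mathbb Q$$
(Theorem 3). In particular, neither logarithmic factors nor oscillating constants occur.

Next consider an exponentially mixing elliptic diffusion with bounded coefficients analytic in the parameter. It is sampled with step $h\to0$, and $nh\ge n^\kappa$ for some $\kappa>0$. Finitely many critical designs $h\asymp n^{-\gamma_j}$ then divide the range of $h$, and between two consecutive ones
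$$\mathcal R_n(p)\sim c_j\,n^{-p\alpha_j}(nh)^{-p\alpha_j'}$$
(Theorem 4). A power law also holds on a fixed time interval if the drift is known and the diffusion coefficient is analytic in the state (Theorem 5). All three results follow from Theorem 2, which concerns abstract random fields. The constants are given by a variational formula, in general not in closed form. The estimators attaining them are randomized, and we do not discuss their computation.

Several ideas are borrowed. Localization by a preliminary estimator under a dimension restriction is due to Le Cam (1973, 1986). The compactness of normalized differences is related to Watanabe's standard form of the likelihood and, for mixtures, to Gassiat and van Handel (2014). The convergence argument of Sect. 3.2 adapts to decision problems the principle that a definable family of sets has Hausdorff limits (van den Dries 2005). The two geometric facts we need are proved in Sect. 6.

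## 2 Graded analytic models and a polynomial type large deviation inequality

We call a set or a map *definable* if it is globally subanalytic. Semialgebraic sets and compact subanalytic sets are definable. So is the restriction to a compact definable set of a function analytic near it. The class is closed under Boolean operations and quantification over real variables (van den Dries and Miller 1996).

A map from $\Theta\subset\mathbb R^m$ to a Banach space is called *analytic* if it extends to an open neighborhood of $\Theta$ and is locally the sum of a norm convergent power series. The letters $C$ and $c$ denote positive constants that may change from line to line.

Let $E_1,\dots,E_K$ be real Banach spaces, each carrying a continuous positive definite inner product. Put $E=\prod_kE_k$. We write $\|\cdot\|$ for the norm given by the sum of these inner products, which may be weaker than the norm of $E$.

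**[A1]** $\Theta\subset\mathbb R^m$ is compact, connected and definable, and the maps $f_k:\Theta\to E_k$ are analytic.

One may think of $f_k(\theta)$ as a feature of the model that the data determine with accuracy $\epsilon_k$. For $\epsilon\in(0,\infty)^K$, put
$$v_\epsilon(\theta,\theta')=\Big(\frac{f_k(\theta')-f_k(\theta)}{\epsilon_k}\Big)_{k=1}^K,\qquad \rho_\epsilon(\theta,\theta')=\|v_\epsilon(\theta,\theta')\| .$$
Let $U_\epsilon(\theta,r)=\{\theta'\in\Theta;\ \rho_\epsilon(\theta,\theta')\le r\}$. Let $\mathcal V_r$ be the closure in $E$ of the set of all $v_\epsilon(\theta,\theta')$ with $\rho_\epsilon(\theta,\theta')\le r$, where $\epsilon$, $\theta$ and $\theta'$ all vary. Then $\mathcal V_r=r\mathcal V_1$.

**Lemma 1** *Assume* [A1]. *Then $\mathcal V_1$ is compact, and any two continuous norms on $E$ are comparable on $\bigcup_r\mathcal V_r$. There is $q_0$ such that, for $0<\delta\le1$:*

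(a) *$\mathcal V_1$ is covered by $C\delta^{-q_0}$ sets of diameter at most $\delta$ in $E$;*

(b) *every ball $U_\epsilon(\theta,r)$ is covered by $C\delta^{-q_0}$ sets of $\rho_\epsilon$-diameter at most $\delta r$.*

*Proof* Apply Proposition 1 of Sect. 6 to $(\theta,\theta')\mapsto f_k(\theta')-f_k(\theta)$, ignoring any constant $f_k$. This gives compact subsets $\mathcal K_k$ of the unit spheres with polynomial covering numbers. Every $v_\epsilon(\theta,\theta')$ lies in the cone $\{(t_ke_k)_k;\ t_k\ge0,\ e_k\in\mathcal K_k\}$. Closed bounded parts of this cone are compact and have polynomial covering numbers. A continuous norm has a positive minimum on the intersection of the cone with the unit sphere. Finally, $\theta'\mapsto v_\epsilon(\theta,\theta')$ maps $U_\epsilon(\theta,r)$ isometrically into $(r\mathcal V_1,\|\cdot\|)$. □

We want to estimate a quantity $\psi(\theta)$ with values in an action space $\mathcal A$.

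**[A2]** $\mathcal A$ is a compact definable set, $\mathsf d$ is a continuous definable pseudo-metric on it, and $\psi:\Theta\to\mathcal A$ is continuous and definable. The function $\mathsf d(\psi(\theta),\psi(\theta'))$ is not identically zero, but it vanishes whenever $f_k(\theta)=f_k(\theta')$ for all $k$.

The natural scale of the error is the modulus
$$\omega(\epsilon)=\max\{\mathsf d(\psi(\theta),\psi(\theta'));\ \rho_\epsilon(\theta,\theta')\le1\}.$$

Write $\epsilon^\lambda=\prod_k\epsilon_k^{\lambda_k}$. Let $\Lambda\subset\mathbb Q^K\setminus\{0\}$ be finite and contain the unit vectors. A sequence $\epsilon_n\to0$ *follows a regime* of $\Lambda$ if $\epsilon_n^\lambda$ tends to $0$ or to $\infty$ for every $\lambda\in\Lambda$. The regime is the list of these limits. There are finitely many regimes, and only one if $K=1$.

**Lemma 2** *Assume* [A1] *and* [A2]. *There is a finite $\Lambda$ such that, in each regime, $\omega(\epsilon_n)\sim c\,\epsilon_n^\alpha$ for some $c>0$ and $\alpha\in\mathbb Q_+^K\setminus\{0\}$. There is $\beta\in(0,1]$ such that, for all sufficiently small $\epsilon$,*
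$$\omega(\delta\epsilon)\le C\delta^\beta\omega(\epsilon)\qquad(0<\delta\le1).\tag{1}$$
*For each $\kappa>0$ there are $C$ and $\beta'$ such that, for all sufficiently small $\epsilon$ with $\max_k\epsilon_k\le(\min_k\epsilon_k)^\kappa$,*
$$\omega(r\epsilon)\le Cr^{\beta'}\omega(\epsilon)\qquad(r\ge1).\tag{2}$$

*Proof* The function $\omega$ is definable, bounded, and nondecreasing in each coordinate. It is positive because $\Theta$ is connected. It tends to zero with $\epsilon$ by [A2] and compactness. Proposition 2 of Sect. 6 gives $\omega(\epsilon_n)\sim c\,\epsilon_n^\alpha$ with $c>0$ and $\alpha\ne0$.

Put $x_k=-\log\epsilon_k$ and $F(x)=-\log\omega(\epsilon)$. The hyperplanes $\lambda\cdot x=0$, $\lambda\in\Lambda$, cut the open positive orthant into open cones, one for each regime. Define $F_0(x)=\alpha\cdot x$ on each cone. There is $R$ such that $|F-F_0|\le R$ at all points whose distance from the hyperplanes is at least $R$. Otherwise some sequence following a regime would contradict the asymptotic formula.

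On the union of the cones, $F_0(x)=\lim_{t\to\infty}F(tx)/t$ is monotone and homogeneous. Hence $\alpha\ge0$. Moreover, $(1-\delta)x\le x'\le(1+\delta)x$ implies $|F_0(x')-F_0(x)|\le\delta F_0(x)$. Thus $F_0$ extends to a continuous piecewise linear function on the orthant, which is Lipschitz.

By a volume comparison, every cube of a sufficiently large side $R'$ contains a point at distance at least $R$ from the hyperplanes. If $\min_kx_k>R'$, choose such points in $x-[0,R']^K$ and in $x+[0,R']^K$. Monotonicity then shows that $F(x)-F_0(x)$ is bounded.

The slope of $F_0$ in the direction $(1,\dots,1)$ lies between two positive numbers $\beta\le1$ and $\beta_1$. Therefore, for some $c_0>0$,
$$c\,r^\beta\le\omega(r\epsilon)/\omega(\epsilon)\le Cr^{\beta_1}\qquad(r\ge1,\ r\max\nolimits_k\epsilon_k\le c_0).$$
This proves (1), and it proves (2) when $r\max_k\epsilon_k\le c_0$. In the remaining case, $\omega(\epsilon)\ge c(\min_k\epsilon_k)^{\beta_1}\ge c\,r^{-\beta_1/\kappa}$, and (2) follows because $\omega$ is bounded. □

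Now consider experiments $(P^n_\theta)_{\theta\in\Theta}$, scales $\epsilon_n$, and random fields $\mathbb H_n$ on $\Theta$ computed from the data. We abbreviate $P^n_\theta$ to $P_\theta$, and $\rho_{\epsilon_n}$, $v_{\epsilon_n}$, $U_{\epsilon_n}$ to $\rho_n$, $v_n$, $U_n$. All assertions concern sufficiently large $n$.

The next inequality is a counterpart of Theorem 1 of Yoshida (2011). Measuring deviations by $\rho_n$ removes the need for identifiability and treats all grades at once.

**Theorem 1** *Assume* [A1]. *Suppose that under each $P_\theta$,*
$$\mathbb H_n(\theta')-\mathbb H_n(\theta)\le M_n(\theta')-\chi_n\,\rho_n(\theta,\theta')^2\qquad(\theta'\in\Theta),$$
*where $M_n$ is a continuous random field with $M_n(\theta)=0$ and $\chi_n$ is a random variable. Suppose also that, for all $q\ge2$ and $L>0$, uniformly in $n$ and $\theta$,*
$$\|M_n(\theta')-M_n(\theta'')\|_{L^q(P_\theta)}\le C_q\,\rho_n(\theta',\theta''),$$
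$$P_\theta[\chi_n\le r^{-1/2}]\le C_Lr^{-L}\qquad(1\le r\le\operatorname{diam}_{\rho_n}\Theta).$$
*Then for every $L>0$ there is $C_L'$ such that*
$$\sup_n\sup_{\theta\in\Theta}P_\theta\Big[\sup_{\rho_n(\theta,\theta')\ge r}e^{\mathbb H_n(\theta')-\mathbb H_n(\theta)}\ge e^{-r}\Big]\le\frac{C_L'}{r^L}\qquad(r>0).$$

*Proof* Let $q>q_0$. Lemma 1(b) and the chaining inequality (van der Vaart and Wellner 1996, Theorem 2.2.4) give
$$\Big\|\sup_{U_n(\theta,R)}|M_n|\Big\|_{L^q}\le C_qR\int_0^1\delta^{-q_0/q}\,d\delta .$$
We may assume $4\le r\le\operatorname{diam}_{\rho_n}\Theta$. Suppose that $\chi_n>r^{-1/2}$ and that the event in question occurs. Then for some $j\ge0$, the supremum of $M_n$ over $U_n(\theta,2^{j+1}r)$ is at least $4^jr^{3/2}/2$. The probability of this is at most $C_q\sum_j(2^jr^{1/2})^{-q}$. Take $q\ge2L$. □

## 3 Convergence of the minimax risk

Let $\mathbb Z_\theta(v)$, for $\theta\in\Theta$ and $v\in E$, be positive random variables with mean one on a common probability space. We assume that $\mathbb Z_\theta(0)=1$ and that $(\theta,v)\mapsto\mathbb Z_\theta(v)$ is continuous in $L^1$. The logarithm of this field need not be Gaussian.

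**[B1]** $\epsilon_n\to0$, and $\max_k\epsilon_{n,k}\le(\min_k\epsilon_{n,k})^\kappa$ for some $\kappa>0$.

**[B2]** There are estimators $\hat\theta_n$ such that $\sup_{n,\theta}P_\theta[\rho_n(\hat\theta_n,\theta)>r]\le C_Lr^{-L}$ for all $L,r>0$.

**[B3]** Along any subsequence, if $\theta_n\to\theta$ and $v_n(\theta_n,\theta_{n,i})\to v_i$ in $E$ for $i=1,\dots,N$, then under $P_{\theta_n}$,
$$\Big(e^{\mathbb H_n(\theta_{n,i})-\mathbb H_n(\theta_n)},\ \frac{dP_{\theta_{n,i}}}{dP_{\theta_n}}\Big)_{i\le N}\to^d\big(\mathbb Z_\theta(v_i),\ \mathbb Z_\theta(v_i)\big)_{i\le N}.$$

Under the assumptions of Theorem 1, any maximizer of $\mathbb H_n$ satisfies [B2].

Let $w:\mathbb R_+\to\mathbb R_+$ be continuous, nondecreasing and of at most polynomial growth. Define
$$R_n(w)=\inf_{\hat z}\sup_{\theta\in\Theta}E_\theta\Big[w\Big(\frac{\mathsf d(\hat z,\psi(\theta))}{\omega(\epsilon_n)}\Big)\Big],\qquad \mathcal R_n(p)=\inf_{\hat z}\sup_{\theta\in\Theta}E_\theta\big[\mathsf d(\hat z,\psi(\theta))^p\big],$$
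where $\hat z$ runs over all randomized estimators with values in $\mathcal A$.

For $r\ge1$, put $D_\epsilon(\theta,z)=\min\{r,\ \mathsf d(\psi(\theta),z)/\omega(\epsilon)\}$ and
$$G_r(\epsilon)=\sup_{\theta\in\Theta}\ \sup_\pi\ \mathbb E\Big[\min_{z\in\mathcal A}\int w(D_\epsilon(\theta',z))\,\mathbb Z_\theta(v_\epsilon(\theta,\theta'))\,\pi(d\theta')\Big].$$
Here $\pi$ runs over the finitely supported probabilities on $U_\epsilon(\theta,r)$. Thus $G_r$ is the largest local Bayes risk computed with the limit field. It is nondecreasing in $r$.

**Theorem 2** *Assume* [A1] *and* [A2]. *There is a finite set $\Lambda$, depending only on the objects in these two conditions, with the following property. Suppose that* [B1]–[B3] *hold and that $\epsilon_n$ follows a regime of $\Lambda$.*

(a) *The limit $g_r=\lim_nG_r(\epsilon_n)$ exists for every $r\ge1$. It is the same for all sequences following that regime.*

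(b) *$R_n(w)\to\sup_rg_r<\infty$. This limit is attained by randomized estimators that use the data only through $\hat\theta_n$ and $\mathbb H_n$.*

(c) *For every $p>0$, $\mathcal R_n(p)\sim c(p)\,\epsilon_n^{p\alpha}$. Here $\alpha\in\mathbb Q_+^K\setminus\{0\}$ is determined by the regime, and $c(p)\in(0,\infty)$ by the regime, $p$ and $\mathbb Z$.*

*The same conclusions hold along any fixed curve $\epsilon_n=(c_kt_n^{q_k})_k$ with $t_n\to0$, $c_k>0$ and positive rational $q_k$. In that case $\epsilon_n^\alpha$ is replaced by a positive rational power of $t_n$.*

The proof occupies the rest of this section.

### 3.1 Reduction to finite problems

Fix $r$ and $w$, and consider only $\epsilon$ small enough for (1). We write $e(\delta)$ for any quantity that tends to zero with $\delta$, uniformly in $\epsilon$ and in the parameters. By (1),
$$|D_\epsilon(\theta',z)-D_\epsilon(\theta'',z)|\le C\delta^\beta\qquad\text{if }\rho_\epsilon(\theta',\theta'')\le\delta\le1.\tag{3}$$
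On the compact set $\mathcal V_r$, the norm $\|\cdot\|$ induces the topology of $E$. Hence
$$\mathbb E|\mathbb Z_\theta(v)-\mathbb Z_\vartheta(v')|\le e(\delta)\qquad\text{if }v,v'\in\mathcal V_r,\ \|v-v'\|\le\delta,\ |\theta-\vartheta|\le\delta.\tag{4}$$

Partition $\mathcal V_r$ into finitely many cells $V_i$ of $\|\cdot\|$-diameter at most $\delta\le1/2$. Given $(\epsilon,\theta)$, let $I$ be the set of indices $i$ such that $v_\epsilon(\theta,\theta')\in V_i$ for some $\theta'\in U_\epsilon(\theta,r)$. For each $i\in I$, choose one such point $\theta_i$, called the representative. Put
$$v_i=v_\epsilon(\theta,\theta_i),\qquad \mathcal L=\big\{\big(w(D_\epsilon(\theta_i,z))\big)_{i\in I};\ z\in\mathcal A\big\}.$$
We call $(\theta,(v_i),\mathcal L)$ the *finite problem* at $(\epsilon,\theta)$. Its value is
$$\mathrm{val}=\max_\pi\mathbb E\Big[\min_{l\in\mathcal L}\sum_{i\in I}\pi_il_i\,\mathbb Z_\theta(v_i)\Big],$$
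where $\pi$ runs over the probabilities on $I$. Moving each atom of a prior to its representative and using (3) and (4), we obtain
$$G_r(\epsilon)-e(\delta)\le\sup_\theta\mathrm{val}(\epsilon,\theta)\le G_r(\epsilon).\tag{5}$$

Every sequence of finite problems has a subsequence along which $I$ is constant, $\theta$ and the $v_i$ converge, and the compact sets $\mathcal L\subset[0,w(r)]^I$ converge in the Hausdorff metric. The value is continuous under this convergence.

### 3.2 Stabilization of the local problems

We prove (a). Given $(\epsilon,\theta)$ and $(\epsilon',\vartheta)$, call $\theta'\in U_\epsilon(\theta,r)$ and $\vartheta'\in U_{\epsilon'}(\vartheta,r)$ *matched* if
$$\|v_\epsilon(\theta,\theta')-v_{\epsilon'}(\vartheta,\vartheta')\|\le\delta.$$
For $\eta>0$, write $\epsilon\preceq\epsilon'$ if for every $\theta\in\Theta$ there is $\vartheta\in\Theta$ with $|\theta-\vartheta|\le\delta$ such that:

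(i) every $\theta'\in U_\epsilon(\theta,r)$ is matched with some $\vartheta'$;

(ii) for every $z'\in\mathcal A$ there is $z\in\mathcal A$ such that $D_\epsilon(\theta',z)\le D_{\epsilon'}(\vartheta',z')+\eta$ for all matched pairs.

The inner products $\langle f_k(\theta),f_k(\vartheta)\rangle$ are analytic. Consequently the relation "$\epsilon\preceq\epsilon'$ and $\epsilon'\preceq\epsilon$" is a single definable condition on $(\epsilon,\epsilon',r,\delta,\eta)$. Apply Proposition 2 to its indicator, with parameter $(\epsilon',r,\delta,\eta)$. Let $\Lambda$ be the union of the resulting finite set and the set in Lemma 2. It does not depend on $r$, $\delta$ or $w$.

From now on take $\eta=C_1\delta^\beta$ with $C_1$ large. If $\epsilon\preceq\epsilon'$, transport a prior by (i), compare the losses by (ii), and compare the fields by (4). This gives
$$G_r(\epsilon)\le G_r(\epsilon')+e(\delta).\tag{6}$$

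Partition $\Theta$ into finitely many cells of Euclidean diameter at most $\delta$. The *type* of $(\epsilon,\theta)$ consists of the cell containing $\theta$, the set $I$, and the set of integer vectors
$$\big\{(\lfloor D_\epsilon(\theta_i,z)/\delta\rfloor)_{i\in I};\ z\in\mathcal A\big\}.$$
The type of $\epsilon$ is the set of types of $(\epsilon,\theta)$ as $\theta$ varies. There are only finitely many types.

If $\epsilon$ and $\epsilon'$ have the same type, then $\epsilon\preceq\epsilon'$. Indeed, given $\theta$, choose $\vartheta$ such that $(\epsilon',\vartheta)$ has the type of $(\epsilon,\theta)$. Then (i) holds. Given $z'$, choose $z$ with the same integer vector. For a matched pair with $v_\epsilon(\theta,\theta')\in V_i$, we have $\rho_\epsilon(\theta',\theta_i)\le\delta$ and $\rho_{\epsilon'}(\vartheta',\vartheta_i)\le2\delta$. So (ii) follows from (3).

Now let $\epsilon_n$ follow a regime. Some type occurs infinitely often; let $\epsilon'$ be a term of that type. The set $\{\epsilon;\ \epsilon\preceq\epsilon',\ \epsilon'\preceq\epsilon\}$ contains infinitely many $\epsilon_n$. By Proposition 2, it contains all but finitely many terms of every sequence following the regime. By (6), $G_r$ differs from $G_r(\epsilon')$ by at most $e(\delta)$ on this set. Since $\delta$ is arbitrary, (a) follows.

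For a curve $\epsilon=(c_kt^{q_k})_k$, substitute it into the same definable condition and apply Proposition 2 to the single variable $t$.

### 3.3 Lower bound

Choose $\theta_n$ whose finite problem has value within $1/n$ of the supremum in (5). Pass to a subsequence along which $R_n(w)$ tends to its lower limit and the finite problems converge. Let $\pi$ be a maximizing prior for the limit problem. The minimax risk dominates the Bayes risk, so
$$R_n(w)\ge E_{\theta_n}\Big[\min_{l\in\mathcal L_n}\sum_i\pi_il_i\,\frac{dP_{\theta_{n,i}}}{dP_{\theta_n}}\Big].$$
By [B3] and Fatou's lemma, the lower limit of the right-hand side is at least the value of the limit problem. By (5), this value is at least $g_r-e(\delta)$. Hence
$$\liminf_nR_n(w)\ge\sup_rg_r.\tag{7}$$

### 3.4 Upper bound

**Lemma 3** *Let $\hat z$ run over the randomized estimators that depend only on $\mathbb H_n$. Then*
$$\limsup_n\ \sup_{\vartheta\in\Theta}\ \inf_{\hat z}\ \sup_{\theta\in U_n(\vartheta,r)}E_\theta\big[w(D_{\epsilon_n}(\theta,\hat z))\big]\le g_r .$$

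*Proof* It suffices to consider a subsequence of centers $\vartheta_n$ whose finite problems converge to some $(\vartheta,(v_i),\mathcal L)$. By (5), the limit has value at most $g_r$. Put $Z=(\mathbb Z_\vartheta(v_i))_{i\in I}$, and let $\mathcal L'$ be a finite $\delta$-net of $\mathcal L$.

Consider continuous maps $\varphi$ from $\mathbb R^I$ to the probabilities on $\mathcal L'$. Their risk vectors
$$\Big(\mathbb E\Big[Z_i\sum_{l\in\mathcal L'}\varphi_l(Z)\,l_i\Big]\Big)_{i\in I}$$
form a convex set. For each prior $\pi$, the infimum of the $\pi$-average of the risks is at most $g_r+\delta$. To see this, take $\varphi_l(Z)$ proportional to $\exp(-t\sum_i\pi_il_iZ_i)$ and let $t\to\infty$. By the minimax theorem, some $\varphi$ has all its risks below $g_r+2\delta$.

For $l\in\mathcal L'$, choose actions $z_{n,l}$ whose loss vectors in $\mathcal L_n$ tend to $l$. Put $Z_n=(e^{\mathbb H_n(\theta_{n,i})-\mathbb H_n(\vartheta_n)})_{i\in I}$, where the $\theta_{n,i}$ are the representatives. Let $\hat z$ equal $z_{n,l}$ with probability $\varphi_l(Z_n)$.

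Take any $\theta_n\in U_n(\vartheta_n,r)$. Along a further subsequence, $v_n(\vartheta_n,\theta_n)$ stays in one cell $V_i$ and converges to some $v$. By (3), [B3] and Le Cam's third lemma, the upper limit of the risk at $\theta_n$ is at most
$$\mathbb E\Big[\mathbb Z_\vartheta(v)\sum_l\varphi_l(Z)\,l_i\Big]+e(\delta).$$
By (4), this is at most $g_r+e(\delta)$. Let $\delta\to0$. □

It remains to select the center from the data. Let $M\ge1$ and $r\ge2M$. Let $\mathcal N$ be a maximal $r/4$-separated subset of $(\Theta,\rho_n)$, and define
$$q_\vartheta(\theta)=\frac{(r/2-\rho_n(\theta,\vartheta))_+}{\sum_{\vartheta'\in\mathcal N}(r/2-\rho_n(\theta,\vartheta'))_+}\qquad(\vartheta\in\mathcal N).$$
The denominator is at least $r/4$. By Lemma 1(b), the number of its nonzero terms is bounded independently of $n$ and $r$. Therefore
$$\sum_{\vartheta\in\mathcal N}|q_\vartheta(\theta)-q_\vartheta(\theta')|\le C\rho_n(\theta,\theta')/r.\tag{8}$$

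For each $\vartheta\in\mathcal N$, take an estimator $\hat z_\vartheta$ within $1/n$ of the infimum in Lemma 3. Draw $\vartheta$ with probability $q_\vartheta(\hat\theta_n)$. Return $\hat z_\vartheta$ if $\mathsf d(\hat z_\vartheta,\psi(\hat\theta_n))\le M\omega(\epsilon_n)$, and return $\psi(\hat\theta_n)$ otherwise.

Let $\theta$ be the true value and put $\zeta=\mathsf d(\psi(\hat\theta_n),\psi(\theta))/\omega(\epsilon_n)$. By (2), [B1] and [B2], every moment of $\zeta$ is bounded uniformly in $n$ and $\theta$. In particular $R_n(w)$ is bounded, so $\sup_rg_r<\infty$ by (7).

The normalized error of our estimator never exceeds $M+\zeta$. On $\{\zeta\le M/2\}$ it is at most $\min\{2M,D_{\epsilon_n}(\theta,\hat z_\vartheta)\}$, because a rejected $\hat z_\vartheta$ has normalized error greater than $M-\zeta\ge\zeta$. On this event, replace $q_\vartheta(\hat\theta_n)$ by $q_\vartheta(\theta)$ using (8). The risk is then at most
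$$E_\theta\big[w(3\zeta)1_{\{\zeta>M/2\}}\big]+\sum_\vartheta q_\vartheta(\theta)\,E_\theta\big[w(D_{\epsilon_n}(\theta,\hat z_\vartheta))\big]+\frac{Cw(2M)}r\,E_\theta\big[\rho_n(\hat\theta_n,\theta)\big].$$
By Lemma 3, the middle term is at most $g_r+o(1)$, uniformly in $\theta$. Let $n$, then $r$, and then $M$ tend to infinity. Together with (7), this proves the convergence in (b). A diagonal choice of $r$ and $M$ gives estimators attaining the limit.

For (c), take $w(t)=t^p$ and use Lemma 2, or Proposition 2 in the case of a curve. It remains to show that the limit is positive. Put equal masses on a pair $\theta,\theta'$ attaining $\omega(\epsilon)$. This gives
$$G_1(\epsilon)\ge2^{-p-1}\min_{\theta\in\Theta,\ v\in\mathcal V_1}\mathbb E\big[1\wedge\mathbb Z_\theta(v)\big]>0 .$$
Theorem 2 is proved. □

**Remark 1** By (5), the limit in (b) is the supremum of the values of all limits of finite problems, over all $r$ and $\delta$.

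**Remark 2** Analyticity cannot be replaced by infinite differentiability. For $n$ observations from $N(e^{-1/\theta},1)$, $\theta\in[0,1]$, the values $0$ and $2/\log n$ are contiguous. The minimax $p$th moment of the error for $\theta$ tends to zero but is at least $c(\log n)^{-p}$.

## 4 Independent observations

We first record Le Cam's expansion in a form that also serves in Sect. 5. Consider two laws of $n$ successive observations with positive conditional densities. Let $(1+\eta_i)^2$ be the ratio of the $i$th conditional densities. Let $E_{i-1}$ denote conditional expectation given the past, under the law in the denominator.

**Lemma 4** *Suppose that $\max_{i\le n}E(2\sqrt n\,\eta_i-s_i)^2\to0$ for an adapted array $s_i=s_{n,i}$ whose squares are uniformly integrable. Then the log likelihood ratio equals*
$$\frac1{\sqrt n}\sum_i(s_i-E_{i-1}s_i)-\frac1{2n}\sum_iE_{i-1}s_i^2+o_p(1).\tag{9}$$

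*Proof* The array $n\eta_i^2$ is uniformly integrable. Hence $\max_i|\eta_i|=o_p(1)$ and $\sum_i(\eta_i^2-E_{i-1}\eta_i^2)=o_p(1)$. The log likelihood ratio is therefore $2\sum_i\eta_i-\sum_iE_{i-1}\eta_i^2+o_p(1)$. Now use the identity $2E_{i-1}\eta_i=-E_{i-1}\eta_i^2$ and the orthogonality of martingale differences. □

Let $X_1,\dots,X_n$ be independent with density $p_\theta>0$ with respect to a probability $Q$. We assume one of the following two conditions, and in both cases we use the inner product of $L^2(Q)$.

**[C1]** $f(\theta)=\sqrt{p_\theta}$ is analytic with values in $L^2(Q)$.

**[C2]** $f(\theta)=p_\theta$ is analytic with values in $L^4(Q)$, and $1/p_\theta$ is bounded in $L^4(Q)$ for $\theta\in\Theta$.

**Theorem 3** *Let $\Theta$ be compact, connected and definable. Assume* [C1] *or* [C2], *and* [A2]. *Then there is a positive rational number $\alpha$ such that, for every $p>0$, $n^{p\alpha}\mathcal R_n(p)$ converges to a finite positive limit.*

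*Proof* Take $K=1$, $\epsilon_n=n^{-1/2}$, and let $\mathbb H_n$ be the log likelihood.

The Hellinger distance $H(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2$ is comparable with $\|f(\theta)-f(\theta')\|$. Under [C2], this follows from Lemma 1 and
$$\tfrac12\|p_\theta-p_{\theta'}\|_1\le H(\theta,\theta')\le C\|p_\theta-p_{\theta'}\|_4.$$
By Lemma 1(b), every Hellinger ball of the model is covered by a bounded number of balls of half its radius. For such a model there are estimators with $\sup_\theta P_\theta[\sqrt nH(\hat\theta_n,\theta)>r]\le Ce^{-cr^2}$ (Le Cam 1973; Birgé 1983). This gives [B2].

Put $J_\theta v=2v$ under [C1] and $J_\theta v=v/\sqrt{p_\theta}$ under [C2]. Suppose that $\theta_n\to\theta$ and $v_n(\theta_n,\theta_n')\to v$. Then
$$\varphi_n:=2\sqrt n\big(\sqrt{p_{\theta_n'}}-\sqrt{p_{\theta_n}}\big)\to J_\theta v\quad\text{in }L^2(Q).$$
Under [C2], this holds because $(\sqrt{p_{\theta_n'}}+\sqrt{p_{\theta_n}})^{-1}$ is bounded in $L^8$ and converges in probability, hence in $L^4$. The same argument shows that $(\theta,v)\mapsto J_\theta v$ is continuous.

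Since $p_\theta>0$, the squares of $s_i=(\varphi_n/\sqrt{p_{\theta_n}})(X_i)$ are uniformly integrable under $P_{\theta_n}$. Lemma 4 and Lindeberg's theorem give [B3] with
$$\mathbb Z_\theta(v)=\exp\big(\Delta[J_\theta v]-\tfrac12\|J_\theta v\|_2^2\big),\tag{10}$$
where $\Delta$ is an isonormal Gaussian process. This field is continuous in $L^1$ by Scheffé's lemma. Apply Theorem 2. □

Condition [C1] covers Gaussian families with analytic mean and analytic nonsingular covariance, such as factor models. It also covers latent class models with positive cell probabilities, and Gaussian regression on bounded covariates by a network with analytic activation. Taking $\mathcal A=\Theta$, $\psi(\theta)=\theta$ and $\mathsf d=H$, we have $\omega(\epsilon)=\epsilon$ for small $\epsilon$. So in every nonconstant model of Theorem 3 satisfying [C1], $n$ times the minimax squared Hellinger risk has a finite positive limit.

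**Corollary 1** *Fix $d\ge1$ and $k\ge2$. Let $\mathcal G$ be the set of probabilities with at most $k$ atoms in the closed unit ball of $\mathbb R^d$, and let $W_1$ be the Wasserstein distance. For $n$ observations from $G*N(0,I_d)$ and every $p>0$, the limit*
$$\lim_{n\to\infty}n^{p/(4k-2)}\inf_{\hat G\in\mathcal G}\ \sup_{G\in\mathcal G}E_G\big[W_1(\hat G,G)^p\big]$$
*exists and is finite and positive.*

*Proof* Parametrize $\mathcal G$ by the weights $\pi_j$ and the atoms $\mu_j$, and take $Q=N(0,I_d)$. The density $\sum_j\pi_je^{\mu_j\cdot x-|\mu_j|^2/2}$ satisfies [C2]. The distance $W_1$ is the value of a linear program, so it is semialgebraic in the parameters. Thus Theorem 3 applies. For $p=1$, the risk has order $n^{-1/(4k-2)}$ (Wu and Yang 2020; Doss et al. 2023), which identifies $\alpha$. □

## 5 Minimax estimation for a sampled stochastic differential equation

Consider the $d$-dimensional equation
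$$dX_t=a(X_t,\theta)\,dt+B(X_t,\theta)^{1/2}\,dW_t,$$
observed at $t_i=ih$, $0\le i\le n$, with $h=h_n\to0$. The two coefficients may share parameters in any way.

**[D1]** $\Theta$ is compact, connected and definable. The maps $f_1(\theta)=B(\cdot,\theta)$ and $f_2(\theta)=a(\cdot,\theta)$ are analytic with values in $C_b^2(\mathbb R^d)$. The matrix $B$ is uniformly positive definite.

As inner product we use that of $L^2$ of the standard Gaussian measure. We treat two observation schemes.

**[D2]** $X$ is stationary and exponentially strong mixing, uniformly in $\theta$. Its invariant law is unique and has a positive density $\nu_\theta$, and $\theta\mapsto\nu_\theta$ is continuous in $L^1$. Moreover, $nh\ge n^\kappa$ for some $\kappa>0$.

For $\mathbb Z^d$-periodic coefficients, we allow [D2] to refer to $X$ modulo $\mathbb Z^d$, with $X_0\in[0,1)^d$.

**[D3]** $h=1/n$, the initial value $x_0$ is fixed, and $a$ does not depend on $\theta$. The map $f_1$ is analytic with values in the space of bounded holomorphic functions on a strip $\{|\operatorname{Im}x|<\delta_0\}$ that are real on $\mathbb R^d$.

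Under [D2] we take $K=2$ and $\epsilon_n=(n^{-1/2},(nh)^{-1/2})$. Under [D3] we take $K=1$ and $\epsilon_n=n^{-1/2}$, and the second component of $v=(v_1,v_2)$ is read as zero.

For $u=(S,\mu)$, let $\phi(y;u)$ be the density of $N(\mu,S)$. Put $y_i=(X_{t_i}-X_{t_{i-1}})/\sqrt h$. The quasi-log likelihood is
$$\mathbb H_n(\theta)=\sum_{i=1}^n\log\phi\big(y_i;\,u_\theta(X_{t_{i-1}})\big).$$
In general, $u_\theta(x)=u^*_\theta(x)$ is the exact conditional covariance and mean of $y_i$ given $X_{t_{i-1}}=x$. When $nh^2\to0$, we may use instead the Euler pair $u^e_\theta=(B(\cdot,\theta),\sqrt h\,a(\cdot,\theta))$, which gives the quasi-likelihood of Yoshida (2011).

**Theorem 4** *Assume* [D1], [D2] *and* [A2]. *There are rational numbers $0=\gamma_0<\dots<\gamma_J=1$ and pairs $(\alpha_j,\alpha_j')\in\mathbb Q_+^2\setminus\{0\}$, independent of the sampling design, such that the following holds for every $p>0$.*

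(a) *If $n^{\gamma_{j-1}}h\to0$ and $n^{\gamma_j}h\to\infty$, then*
$$\mathcal R_n(p)\sim c_j(p)\,n^{-p\alpha_j}(nh)^{-p\alpha_j'},$$
*where $c_j(p)\in(0,\infty)$ is the same for all such sequences $h_n$.*

(b) *If $h=\tau n^{-\gamma_j}$ with $0<j<J$ and $\tau>0$, then $n^{p\alpha}\mathcal R_n(p)$ has a finite positive limit for some positive rational $\alpha$.*

*In both cases the minimax risk is attained asymptotically by randomized estimators that use the data only through $\mathbb H_n$.*

**Theorem 5** *Assume* [D1], [D3] *and* [A2]. *There is a positive rational $\alpha$ such that, for every $p>0$, $n^{p\alpha}\mathcal R_n(p)$ has a finite positive limit. The limit is attained by randomized estimators that use the data only through $\mathbb H_n$.*

To prove these theorems we verify [B2] and [B3]. For regular models and a fixed true value, the expansion of the exact likelihood is due to Gobet (2001, 2002). Here the true value and the direction both move with $n$, so we begin with a uniform estimate.

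Let $u=(B,\sqrt h\,a)$ range over a bounded subset of $C_b^1$ on which $B$ is uniformly positive definite. Let $p(x,y;u)$ be the density of $(X_h-x)/\sqrt h$ given $X_0=x$.

**Lemma 5** *There is $s_0>0$ such that, for $\|v\|_{C_b^1}\le1$, real $|s|\le s_0$, $h\le1$ and $j=0,1,2$,*
$$\Big|\partial_s^j\big\{p(x,y;u+sv)-\phi\big(y;(u+sv)(x)\big)\big\}\Big|\le C\sqrt h\,e^{-c|y|^2}.$$

*Proof* The process $(X_{ht}-x)/\sqrt h$ has diffusion matrix and drift $(S,\mu)(z)=(u+sv)(x+\sqrt hz)$. Their Lipschitz constants are $O(\sqrt h)$.

Let $\tilde p_t(z,y)$ be the density of $N(t\mu(y),tS(y))$ at $y-z$, and put
$$\Phi_t(z,y)=\tfrac12\operatorname{tr}\big((S(z)-S(y))\nabla_z^2\tilde p_t\big)+(\mu(z)-\mu(y))\cdot\nabla_z\tilde p_t.$$
The transition density is the Levi series $\sum_{k\ge0}\tilde p*\Phi^{*k}$, where $*$ is convolution in space and time (Friedman 1964, Chap. 1). Let $\mathsf g_t$ be the heat kernel. For $t\le1$,
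$$|\tilde p_t(z,y)|\le C\,\mathsf g_{Ct}(y-z),\qquad|\Phi_t(z,y)|\le C\sqrt h\,t^{-1/2}\,\mathsf g_{Ct}(y-z).$$

If $s_0$ is small, these bounds remain valid for complex $|s|\le2s_0$, because the real part of $S^{-1}$ stays uniformly positive definite. Every term of the series is holomorphic in $s$. At $t=1$ and $z=0$, the terms with $k\ge1$ sum to at most $C\sqrt h\,e^{-c|y|^2}$ in absolute value. The same bound holds for $\tilde p_1(0,y)-\phi(y;(u+sv)(x))$. Cauchy's inequality completes the proof. □

Apply Lemma 5 along the segment from $u^e_\theta$ to $u^e_{\theta'}$, and integrate against $y$ and $y^{\otimes2}$. We have $u^e_{\theta'}-u^e_\theta=n^{-1/2}v_n(\theta,\theta')$, and Lemma 1 gives $\|v_n(\theta,\theta')\|_{C_b^1}\le C\rho_n(\theta,\theta')$. For either choice of $u_\theta$, it follows that
$$\big\|\sqrt n\,(u_{\theta'}-u_\theta)-v_n(\theta,\theta')\big\|_\infty\le C\sqrt h\,\rho_n(\theta,\theta').\tag{11}$$
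Itô's formula also gives $\|u^*_\theta-u^e_\theta\|_\infty\le Ch$.

Let $\mathcal S=\{v\in\mathcal V_1;\ \|v\|=1\}$, which is compact, and define
$$\chi_n^0=\inf_{v\in\mathcal S}\frac1n\sum_{i=1}^n|v(X_{t_{i-1}})|^2 .$$

**Lemma 6** *Assume* [D1] *and either* [D2] *or* [D3]. *For every $L>0$, $\sup_\theta P_\theta[\chi_n^0\le1/r]\le C_Lr^{-L}$ for $1\le r\le n$.*

*Proof* Assume [D2]. The moment inequality for mixing sequences (Yoshida 2011, Lemma 4) gives, for bounded $g$ and $q\ge2$,
$$\Big\|\frac1n\sum_ig(X_{t_{i-1}})-\int g\,\nu_\theta\,dx\Big\|_{L^q(P_\theta)}\le C_q\|g\|_\infty(nh)^{-1/2}.\tag{12}$$
The continuous function $\int|v|^2\nu_\theta\,dx$ has a positive minimum on $\Theta\times\mathcal S$. Apply (12) to $g=|v|^2$, with $v$ in a sufficiently fine finite net of $\mathcal S$. We obtain $P_\theta[\chi_n^0\le c]=O(n^{-L})$ for every $L$, which suffices.

Assume [D3]. Following an idea of Uchida and Yoshida (2013), we use a bound on the order of vanishing. The elements of $\mathcal S$ are nonzero analytic functions. By compactness there is $k$ such that every $v\in\mathcal S$ has, at every $x$ with $|x-x_0|\le1$, a derivative of order at most $k$ and size at least $c$.

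The Taylor polynomial of degree $k$ of $y\mapsto v(x+\sqrt t\,y)$ therefore has size at least $ct^{k/2}$ on a subset of the unit ball of measure at least $c$. The remainder is $O(t^{(k+1)/2})$. By Lemma 5 with $t$ in place of $h$, for small $t$ and $|x-x_0|\le1$,
$$P_\theta\big[\,|v(X_t)|\ge ct^{k/2}\ \big|\ X_0=x\big]\ge c .$$

Take $t=N^{-2}$ for a large integer $N$. Consider the event that $X$ stays within distance one of $x_0$ up to time $1/N$ and that $\max_{j\le N}|v(X_{jt})|<cN^{-k}$. By the Markov property, its probability is at most $(1-c)^N$. By Lemma 1(a), $\mathcal S$ has a net of mesh $cN^{-k}/2$ in the supremum norm whose size is polynomial in $N$.

Hence, outside an event of probability $O(N^{-L})$ for every $L$, both of the following hold:

- $\max_{j\le N}|v(X_{jt})|\ge cN^{-k}/2$ for all $v\in\mathcal S$;
- the $1/3$-Hölder constant of $X$ on $[0,1]$ is at most $N$.

Each $|v(X_s)|$ then exceeds $cN^{-k}/4$ on a time interval of length at least $cN^{-3k-3}$. If $n\ge CN^{3k+3}$, this implies $\chi_n^0\ge cN^{-5k-3}$. For large $r$, take $N=\lfloor r^{1/(5k+4)}\rfloor$. □

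*Proof of Theorems 4 and 5* **Condition [B2].** Write $\log\phi(y;u)=\eta(u)\cdot T(y)-\Psi(u)$ with $T(y)=(y,y^{\otimes2})$. Let $\mathrm{KL}(u,u')$ be the Kullback–Leibler divergence between the two normal laws. Then
$$\mathbb H_n(\theta')-\mathbb H_n(\theta)=M_n(\theta')-\sum_i\mathrm{KL}(u_\theta,u_{\theta'})(X_{t_{i-1}}),\tag{13}$$
where
$$M_n(\theta')=\sum_i\{\eta(u_{\theta'})-\eta(u_\theta)\}(X_{t_{i-1}})\cdot\xi_i,\qquad \xi_i=T(y_i)-\int T(y)\,\phi\big(y;u_\theta(X_{t_{i-1}})\big)\,dy .$$

Under $P_\theta$, the $\xi_i$ have bounded conditional moments of all orders. Their conditional means are zero for the exact pair, and $O(h)=o(n^{-1/2})$ for the Euler pair. Burkholder's inequality and (11) give the bound on the increments of $M_n$ required in Theorem 1.

On the range of the $u_\theta$, we have $\mathrm{KL}(u,u')\ge c|u-u'|^2$. By (11), the last sum in (13) is therefore at least $(c\chi_n^0-Ch)\rho_n(\theta,\theta')^2$. The $\rho_n$-diameter of $\Theta$ is $O(\sqrt n)$. Under [D2], $\chi_n^0$ exceeds a constant outside an event of probability $O(n^{-L})$. Under [D3], $h=1/n$ and Lemma 6 applies. In both cases $\chi_n=c\chi_n^0-Ch$ satisfies the condition of Theorem 1. Hence the quasi-maximum likelihood estimator satisfies [B2].

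**Expansion of the quasi-likelihood.** Let $\theta_n\to\theta$ and $v_n:=v_n(\theta_n,\theta_n')\to v$. With $B=B(\cdot,\theta)$, put
$$j_\theta v=\big(2^{-1/2}B^{-1/2}v_1B^{-1/2},\ B^{-1/2}v_2\big),$$
$$s_i=\partial_u\log\phi\big(y_i;u_{\theta_n}(X_{t_{i-1}})\big)\big[v_n(X_{t_{i-1}})\big].$$
Lemma 5 shows that $E_{i-1}s_i^2=|j_\theta v|^2(X_{t_{i-1}})+o(1)$ uniformly. By (11), uniformly in the state,
$$\sqrt n\,\{\eta(u_{\theta_n'})-\eta(u_{\theta_n})\}=\partial\eta(u_{\theta_n})[v_n]+o(1),\qquad 2n\,\mathrm{KL}(u_{\theta_n},u_{\theta_n'})=|j_\theta v|^2+o(1).$$
Inserting these in (13), we see that $\mathbb H_n(\theta_n')-\mathbb H_n(\theta_n)$ has the expansion (9).

**Expansion of the exact likelihood.** Put $p_s=p(x,y;u^e_{\theta_n}+sv_n)$. By Lemma 5, $p_s$ and $|\partial_s^2p_s|$ are bounded by $\bar p(y)=Ce^{-c|y|^2}$ for $s$ in a fixed interval $[-2s_1,2s_1]$. Since $p_{s\pm t}\ge0$, for $|s|\le s_1$ and $0<t\le s_1$,
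$$|\partial_sp_s|\le p_s/t+t\bar p/2 .$$
The choice $t=s_1\sqrt{p_s/\bar p}$ yields Glaeser's inequality $|\partial_s\sqrt{p_s}|\le C\sqrt{\bar p}$.

On bounded sets of $y$, Lemma 5 shows that $p_s$ and $\partial_s\sqrt{p_s}$ differ from their Gaussian counterparts by $o(1)$, uniformly. Outside such sets we use the bound $\bar p$. Integrating over $0\le s\le n^{-1/2}$, we obtain
$$\sup_x\int\Big(2\sqrt n\big(\sqrt{p_{1/\sqrt n}}-\sqrt{p_0}\big)-\partial_u\log\phi\big(y;u_{\theta_n}(x)\big)[v_n(x)]\sqrt{p_0}\Big)^2dy\to0 .$$
By Lemma 4, the log likelihood ratio given $X_0$ also has the expansion (9), with the same $s_i$.

Under [D2], every limit point of $\theta_n'$ has the same coefficients as $\theta$, and hence the same invariant law. So $\nu_{\theta_n'}-\nu_{\theta_n}\to0$ in $L^1$, and the initial value contributes $o_p(1)$.

**Condition [B3].** Under [D2], use (12) and the martingale central limit theorem, jointly for finitely many directions. This gives [B3] with the field (10) and $J_\theta v=\sqrt{\nu_\theta}\,j_\theta v\in L^2(dx)$.

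Under [D3], construct all solutions $X^\theta$ from one Wiener process $W$. Then $X^{\theta_n}\to X^\theta$ uniformly on $[0,1]$ in every $L^q$. Up to errors tending to zero in $L^2$ uniformly in $i$,
$$s_i=2^{-1/2}\operatorname{tr}\Big(j_\theta v(X^\theta_{t_{i-1}})\big\{n(W_{t_i}-W_{t_{i-1}})^{\otimes2}-I_d\big\}\Big).$$
After conditional centering these errors are martingale differences, so they do not affect (9). The stable central limit theorem (Jacod and Shiryaev 2003, Theorem IX.7.28) gives [B3] with
$$\mathbb Z_\theta(v)=\exp\Big(\int_0^1j_\theta v(X_t^\theta)\cdot d\tilde W_t-\frac12\int_0^1|j_\theta v(X_t^\theta)|^2dt\Big),$$
where $\tilde W$ is a matrix Wiener process independent of $W$. In both cases the field has mean one and is continuous in probability, hence in $L^1$.

**Conclusion.** Theorem 5 now follows from Theorem 2. Under [D2], condition [B1] holds because $nh\ge n^\kappa$. Every monomial $\epsilon_n^\lambda$ is a power of $n$, or a power of $n^\gamma h$ for a rational $\gamma$. For $\gamma\notin(0,1)$, the limit of $n^\gamma h$ is already determined by $h\to0$ and $nh\to\infty$. Let $\gamma_1<\dots<\gamma_{J-1}$ be the remaining values of $\gamma$ arising from $\Lambda$. The designs in (a) follow regimes, and those in (b) lie on curves of the kind allowed in Theorem 2. This proves Theorem 4. □

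**Remark 3** The quasi-maximum likelihood estimator itself has the minimax order for every $p$, by the moment bound on $\zeta$ in Sect. 3.4.

**Example** A critical design can change the constant without changing the rate. Let
$$dX_t=\theta\,dt+\sqrt{1+\theta^2}\,dW_t,\qquad\theta\in[-1,1],$$
with $X_0$ uniform on $[0,1)$, and estimate $\theta$ under quadratic loss. With $T=nh$,
$$v_n(\theta,\theta')=\big(\sqrt n(\theta'^2-\theta^2),\ \sqrt T(\theta'-\theta)\big),\qquad\omega(\epsilon_n)=T^{-1/2}.$$
We use Remark 1. Centers that stay away from zero contribute nothing, since there $\theta'-\theta=O(n^{-1/2})$. For centers tending to zero, the normalized target is the second coordinate, observed with unit Gaussian noise. So no limit problem has value above one.

If $nh^2\to\infty$, the balls centered at zero converge to the segments $\{0\}\times[-r,r]$. Hence $T\mathcal R_n(2)\to1$.

If $nh^2\to0$, then $|\theta'|-|\theta|=O(n^{-1/4})=o(T^{-1/2})$ on every ball, so the target takes at most two values in the limit. The pairs $\pm tT^{-1/2}$ realize all the two-point problems. Hence, for a standard normal $\xi$,
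$$T\mathcal R_n(2)\to\sup_{t>0}t^2\,E\big[1-\tanh(t^2+t\xi)\big]<1 .$$

## 6 Two facts from analytic geometry

### 6.1 Normalized values of an analytic map

We use Cartan's division theorem with bounds (Gunning and Rossi 1965, Chap. II, Sect. D). Let $g_1,\dots,g_N$ be holomorphic near a point. Then there are arbitrarily small closed polydiscs around the point with the following property. Every function $\varphi$ holomorphic near the polydisc, whose germ lies in the ideal generated by the $g_j$, can be written there as $\sum_jh_jg_j$ with holomorphic $h_j$ and $\sup|h_j|\le C\sup|\varphi|$. The constant $C$ does not depend on $\varphi$.

**Proposition 1** *Let $F$ be an analytic map from a compact set $\mathcal C\subset\mathbb R^M$ to a real Banach space $E$. The closure of $\{F(x)/\|F(x)\|_E;\ x\in\mathcal C,\ F(x)\ne0\}$ is compact. For some $q$, it is covered by $C\delta^{-q}$ balls of radius $\delta$ for all $\delta\le1$.*

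*Proof* It suffices to work near one point of $\mathcal C$ at which the germ of $F$ is nonzero. For $l$ in the unit ball of $E^*$, the functions $l\circ F$ extend holomorphically to a common polydisc and are uniformly bounded there. The ring of germs is Noetherian, so the ideal they generate is generated by finitely many of them, say $g=(g_1,\dots,g_N)$.

The division theorem gives $l\circ F=\sum_jh_{j,l}\,g_j$ with uniformly bounded $h_{j,l}$. By Cauchy's inequality, the $h_{j,l}$ are uniformly Lipschitz on a smaller polydisc. Take the supremum over $l$. At real points of that polydisc, $\|F\|_E$ is then comparable with $|g|$, and
$$\Big\|\frac{F(x)}{|g(x)|}-\frac{F(x')}{|g(x')|}\Big\|_E\le C|x-x'|+C\Big|\frac{g(x)}{|g(x)|}-\frac{g(x')}{|g(x')|}\Big|$$
wherever $g(x)$ and $g(x')$ are nonzero. So the normalized values of $F$ form a Lipschitz image of a bounded subset of $\mathbb R^{M+N}$. □

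### 6.2 Monomial asymptotics with parameters

We use the preparation theorem of Parusiński (1994) and Lion and Rolin (1997). If $F(z,t)$ is definable, with $t\in\mathbb R$, then its domain has a finite definable partition such that on each piece
$$F(z,t)=|t-\sigma(z)|^q\,A(z)\,U(z,t).\tag{14}$$
Here $q\in\mathbb Q$, the functions $\sigma$, $A$ and $U$ are definable, and $1/2\le U\le2$.

The following consequence is close to the polyhedral structure of logarithmic limit sets (Alessandrini 2013). The point needed above is that $\Lambda$ does not depend on the parameter.

**Proposition 2** *Let $F(y,\epsilon)$ be a definable function on $\mathbb R^N\times(0,\infty)^K$. There are finite sets $\Lambda$ and $\mathcal M\subset\mathbb Q^K$ with the following property. For every $y$ and every regime of $\Lambda$, there are $c\in\mathbb R$ and $\alpha\in\mathcal M$ such that*
$$F(y,\epsilon_n)=c\,\epsilon_n^\alpha\,(1+o(1))$$
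*along every sequence following the regime. If $c=0$, this means that $F(y,\epsilon_n)$ is eventually zero. In particular, a definable indicator is eventually constant, with a value depending only on $y$ and the regime.*

*Proof* We use induction on $K$, the case $K=0$ being trivial. Write $\epsilon=(\epsilon',t)$. The set $\Lambda$ will be enlarged finitely many times.

First let $F=t-\sigma(y,\epsilon')$ with $\sigma$ definable. By the induction hypothesis, $\sigma=c\,\epsilon'^{\alpha'}(1+o(1))$ with $\alpha'$ in a finite set. Include all the vectors $(-\alpha',1)$ in $\Lambda$. Then $F$ is asymptotic to $t$ or to $-\sigma$, and which case occurs depends only on $y$ and the regime.

Next let $F$ be the indicator of a definable set. By cell decomposition, the set is a finite union of cells. Each cell is described by a definable condition on $(y,\epsilon')$ and by the signs of at most two functions of the form $t-\sigma(y,\epsilon')$. The assertion follows from the induction hypothesis and the first step.

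Finally let $F$ be arbitrary, and apply (14) with $z=(y,\epsilon')$. By the second step, the sequence eventually stays in one piece, determined by $y$ and the regime. The first two factors in (14) have monomial asymptotics, with exponents in a finite set. Apply the second step to the set $\{U>b\}$, with $b\in\mathbb R$ as an additional parameter. For each $b$, the inequality is eventually true or eventually false. Hence $U$ converges to a limit in $[1/2,2]$ that depends only on $y$ and the regime. □
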